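# Topology Inference: Generic Identifiability, and Its Limits, When All Links Interact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study topology inference from end-to-end losses when every link interacts directly with every other. Link states follow a hierarchical log-linear law with $d$ parameters that includes all pairwise interactions. We compare models with generic parameters, which excludes a null set.

If the network has $8\log_2 d$ link-disjoint measured paths, the end-to-end law determines the number of links and the routing matrix, even when the interaction structure is unknown. Among models with all interactions up to some order, it also determines the joint law of the links, up to relabelling. On a multicast tree, it determines every link that misses at least $16\log_2 d$ receivers. For a fixed order $k$ and logical trees with $m$ receivers, the worst-case threshold is $(k-1)\log_2 m$ missed receivers, to within $\log_2\log_2 m+O_k(1)$. We also give a consistent, but not efficient, topology estimator.

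## 1. Loss Tomography

### Notation

- A **network** has a set $R$ of $m$ measured paths and a nonempty set $L$ of $n$ links. Link $e$ lies on the paths in its **path set** $R(e)\subseteq R$, and **misses** the others.
- The **topology** $T$ is the multiset of path sets, that is, the routing matrix up to the order of its columns. Path sets may coincide (links in series) or be empty (unprobed links).
- In a **multicast tree**, paths correspond to receivers, any two path sets are nested or disjoint, and every singleton is a path set. The tree is **logical** if its path sets are distinct and nonempty. We then identify links with their path sets.
- Logarithms in bounds are to base 2.

### Observations

Each link has a state $Z_e\in\{0,1\}$. A probe reveals the path states
$$X_i=\prod_{e:\,i\in R(e)}Z_e,\qquad i\in R,$$
simultaneously. Equivalently, the **failure set** $D=\{e:Z_e=0\}$ is hidden, and we see the lost set $R(D)=\bigcup_{e\in D}R(e)$. We say that $D$ **spares** the paths outside $R(D)$. Write $f_Z$ for the law of $D$ and $f_R$ for the law of $R(D)$.

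### Goal

We want to recover $T$, and if possible $f_Z$, from $f_R$. The law $f_R$ is taken as known until Section 9.

## 2. Earlier Work

**Independent links.** Duffield, Horowitz, Lo Presti and Towsley [1] showed that independent losses determine a logical multicast tree. For a known general network, Nguyen and Thiran [2] identified the failure probabilities of independent links. Smith et al. [3] recovered general routing matrices from cumulants of independent link delays.

**Dependent siblings.** Bowden and Veitch [4, 5] showed that unrestricted dependence destroys identifiability, and asked for large natural classes in which it survives. Their Jump Independent (JI) models allow dependence among siblings but exclude direct interaction between distant links. Under two nondegeneracy conditions, their algorithm SLTD2 recovers the tree.

**Independent groups.** Ghita, Argyraki and Thiran [6] identified the failure probabilities of correlated links. They assume a known topology and a known partition of the links into mutually independent groups.

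**Latent variable models.** Generic identifiability is the standard notion for such models [7], and dependence among latent variables is known to help in some of them [8]. Cueto, Morton and Sturmfels [9] and Montúfar and Morton [10] used degenerations and error-correcting codes to compute dimensions of marginals of log-linear models. In this literature a known set of variables is observed directly. Here the observation map is the main unknown, and no link need be observed directly.

**Borrowed ideas.** Lemma 2 follows the spirit of [9, 10] and uses a Gilbert–Varshamov random choice. Proposition 5 uses the classical description of a projective variety by the second-order differential equations that its coordinates satisfy (see [11]). Lemma 4 is an elementary instance of irreducibility via Newton polytopes [12].

## 3. Fully Coupled Models

### Modelling principle

Cross traffic and shared equipment can couple links that are far apart. We therefore allow every pair of links to interact, with any sign and strength. Only the total number of interactions is limited.

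**Definition (Fully coupled model).** Let $\Delta$ be a family of subsets of $L$ that is closed under taking subsets and contains every set of size at most 2. Put $d=|\Delta|$. For parameters $\lambda=(\lambda_A)_{A\in\Delta}$, define
$$w_D(\lambda)=\prod_{A\in\Delta,\ A\subseteq D}\lambda_A .$$
A **fully coupled (FC) model** is a triple $M=(T,\Delta,\lambda)$ with all $\lambda_A>0$ and $f_Z(D)\propto w_D(\lambda)$. It has **order $k$** if $\Delta$ consists of all sets of size at most $k$, where $k\ge2$.

The parameter $\lambda_\emptyset$ is only a scale. Order 2 is the Ising model on the complete graph of links.

**Definition (Generic model).** $M$ is **generic** if the $\lambda_A$ with $A\neq\emptyset$ are algebraically independent over $\mathbb Q$. Lebesgue-almost every parameter vector is generic.

As in [4], two models are **measurement equivalent** if they have the same $f_R$. A class is **topologically determinate** if equivalent members have the same topology.

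**Example (Missing interactions cause ambiguity).** Take two one-link paths, with weights $1,a,b,ab\gamma$ on the four failure sets. Compare them with independent links of odds $a$ and $b$ behind a shared independent link of odds $c$. The two models are equivalent when
$$\gamma=1+\frac{c(1+a)(1+b)}{ab}.$$
Adding independent disjoint paths does not resolve the ambiguity. So the requirement that $\Delta$ contain all pairs cannot simply be dropped from the next theorem.

### Results

**Theorem 1 (General networks).** *Let $M$ be a generic FC model whose network has at least $8\log d$ nonempty, pairwise link-disjoint paths. Let $M'$ be any generic FC model, on any network, that is measurement equivalent to $M$.*

*(a) The two models have the same topology, and $d'=d$.*

*(b) If they have orders $k$ and $k'$, then $k=k'$, and some bijection of links preserving path sets carries $f_Z$ to $f'_Z$, up to exchanging the two states of unprobed links.*

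*If $d'\le d$, genericity of $M'$ need not be assumed.*

Recovering $d-1$ parameters from $2^m-1$ probabilities requires $m\ge\log d$. The number of paths required in (b) is therefore optimal up to the factor 8.

The paths of a multicast tree overlap near the source, so trees need a separate statement.

**Theorem 2 (Multicast trees).** *Let $M$ be a generic FC model on a multicast tree. Let $M'$ be any generic FC model, on any network, that is measurement equivalent to $M$.*

*(a) Every $C\subseteq R$ with $|R\setminus C|\ge16\log d$ is the path set of equally many links in the two networks.*

*(b) If the tree is logical and the models have orders $k$ and $k'$, then every failure set sparing at least $16\log d$ receivers has the same probability in both models.*

Some restriction near the source is unavoidable. For fixed order we determine its size to first order.

**Theorem 3 (The blind zone).** *For each $k\ge2$ there is a constant $c_k$ such that the following hold for all sufficiently large $m$.*

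*(a) Measurement equivalent generic order-$k$ models on logical trees with $m$ receivers agree on every link that misses at least*
$$(k-1)\log m+\log\log m+c_k$$
*receivers.*

*(b) There are binary logical trees $T,T'$ with $m$ receivers such that a link of $T$ missing at least $(k-1)\log m-c_k$ receivers is absent from $T'$, yet a diffeomorphism between nonempty open sets of their order-$k$ parameters preserves $f_R$. Discarding null sets therefore does not remove the ambiguity.*

### Size of the new class

Consider the generic FC models on logical trees that have a root link, with path set $R$, and whose other links each miss at least $16\log d$ receivers. Applying Theorem 2(a) in both directions shows that this class is topologically determinate.

Suppose, for example, that every link other than the root link misses at least $m/4$ receivers. For order $k$ we have $\log d\le k\log(2em/k)$. Hence the class admits all orders $2\le k\le cm$, for an absolute constant $c>0$.

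At order $\lfloor cm\rfloor$, Lemmas 2 and 8 below show that the receiver laws have dimension at least $\binom{\lceil m/2\rceil}{k}-1=2^{\Omega(m)}$. By comparison, JI receiver laws on a binary tree obey the independent-link formulas with altered parameters [4], so they have dimension at most $2m-1$.

## 4. What the Paths Can See

Define the polynomial map $p=(p_S)_{S\subseteq R}$ by
$$p_S(\lambda)=\sum_{D:\,R(D)=S}w_D(\lambda).$$
Let $V$ be the Zariski closure of its complex image. It is an irreducible cone. Call a complex vector **generic** if all its coordinates are algebraically independent over $\mathbb Q$.

Given two equivalent generic models, choose $\tau>0$ transcendental over the field generated by all their parameters. Reset the two scales so that $w_D=\tau f_Z(D)$ and $w'_{D'}=\tau f'_Z(D')$. Then
$$p(\lambda)=p'(\lambda'),\qquad\text{with $\lambda$ and $\lambda'$ each generic.}\tag{1}$$
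Our identifiability proofs use only (1), and allow complex parameters.

**Lemma 1 (Generic points).** *Let $\lambda$ be generic.*

*(i) A rational polynomial vanishes at $p(\lambda)$ if and only if it vanishes on $V$, and such polynomials cut out $V$. In particular, (1) implies $V=V'$.*

*(ii) The point $p(\lambda)$ is nonsingular on $V$, and its tangent space is the image of the differential of $p$ at $\lambda$.*

*(iii) If $V=V'$, then (1) holds for some generic $\lambda'$.*

*Proof.* These facts are standard. The condition $F\circ p=0$ is a rational linear condition on the coefficients of $F$. For rational $F$ it is equivalent to $F(p(\lambda))=0$. This gives (i).

By generic smoothness, the parameters at which (ii) fails lie in a proper algebraic set defined over $\mathbb Q$. Such a set cannot contain $\lambda$.

For (iii), take any generic $\mu'$. By (i), sending $p'(\mu')$ to $p(\lambda)$ defines an isomorphism between the fields they generate. Extend it to an embedding of $\mathbb Q(\mu')$ in $\mathbb C$, and let $\lambda'$ be the image of $\mu'$. ∎

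### Second-order information is not lost

For $G\subseteq L$, let $y^G(D)=\mathbf 1[G\subseteq D]$. These functions are linearly independent. Put
$$\Delta^{(2)}=\{A\cup B:A,B\in\Delta\},\qquad
\mathcal H=\operatorname{span}\{y^A:A\in\Delta\},\qquad
\mathcal H^{(2)}=\operatorname{span}\{y^G:G\in\Delta^{(2)}\}.$$
The space $\mathcal H^{(2)}$ contains $\mathcal H$ and all products of two members of $\mathcal H$. For a function $Q$ on failure sets, define
$$(\Gamma_\lambda Q)(S)=\sum_{D:\,R(D)=S}Q(D)\,w_D(\lambda).$$
Write $\lambda_A=e^{\theta_A}$ and $\partial_A=\partial/\partial\theta_A$. Then $\partial_Ap=\Gamma_\lambda y^A$, so the differential of $p$ is the restriction of $\Gamma_\lambda$ to $\mathcal H$.

**Lemma 2 (Separation).** *If the network has $r\ge8\log d$ nonempty link-disjoint paths, then $\Gamma_\lambda$ is injective on $\mathcal H^{(2)}$ for every generic $\lambda$.*

*Proof.* Forgetting the other paths only adds rows of $\Gamma_\lambda$ together, so assume that $R$ consists of these $r$ paths. The minors of $\Gamma_\lambda$ are integer polynomials in $\lambda$. It therefore suffices to find one $\lambda$, not necessarily positive, at which the map is injective.

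*Step 1: degenerate the weights.* Mark one link $\ell_i$ on each path $i$, and write $\ell(S)=\{\ell_i:i\in S\}$. Take a graph with vertex set $L$, to be chosen in Step 3. Let $\nu(D)$ count its edges inside $D$.

Set $\lambda_{\{e\}}=\varepsilon$ for marked links and $\lambda_{\{e\}}=\varepsilon^2$ for unmarked links. Set $\lambda_{\{e,f\}}=-1$ on the edges of the graph, and set all other parameters to 1. Then
$$w_D=\varepsilon^{\kappa(D)}(-1)^{\nu(D)},$$
where $\kappa$ counts marked links once and unmarked links twice.

Let $G\in\Delta^{(2)}$ and $S\supseteq R(G)$. Among the sets $D\supseteq G$ with $R(D)=S$, the unique minimizer of $\kappa$ is
$$G[S]=G\cup\ell(S\setminus R(G)),\qquad \kappa(G[S])=\kappa(G)-|R(G)|+|S|.$$
Divide row $S$ by $\varepsilon^{|S|}$ and column $G$ by $\varepsilon^{\kappa(G)-|R(G)|}$. As $\varepsilon\to0$, column $G$ tends to
$$u_G(S)=\begin{cases}(-1)^{\nu(G[S])},&S\supseteq R(G),\\0,&\text{otherwise.}\end{cases}$$
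It remains to choose the graph so that these vectors are independent. Group them according to the set $K=G[R]$.

*Step 2: vectors in one group.* We have $G[S]=K\setminus\ell(R\setminus S)$. In particular $G=G[R(G)]$ is determined by $K$ and $R(G)$. The vectors in a group are thus one common sign function multiplied by distinct indicators $\mathbf 1[S\supseteq R(G)]$. They are independent for every graph.

*Step 3: vectors in different groups.* Suppose that $J=G[R]\mathbin\triangle G'[R]$ is nonempty, and put $S_0=R(G)\cup R(G')$. Then $J=G[S_0]\mathbin\triangle G'[S_0]$, and $J$ contains no $\ell_i$ with $i\notin S_0$. Let $n_i$ be the number of neighbours of $\ell_i$ in $J$. Summing over $S\supseteq S_0$ gives
$$\langle u_G,u_{G'}\rangle=\pm\prod_{i\notin S_0}\bigl(1+(-1)^{n_i}\bigr).$$

Choose the graph uniformly at random. The parities of the $n_i$ in this product are independent fair bits. Every $A\in\Delta$ satisfies $2^{|A|}\le d$, and every link lies on at most one path, so $|S_0|\le4\log d$. The inner product is therefore nonzero with probability $2^{-(r-|S_0|)}\le d^{-4}$.

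There are fewer than $d^4/2$ unordered pairs $\{G,G'\}$. Hence some graph makes all the groups mutually orthogonal. Together with Step 2, this proves independence. ∎

## 5. Rigidity of the Hidden States

We now show that an equivalent model must reproduce the weight of every individual failure set. We need two properties of the weights $w_D$.

**Lemma 3 (Differential equations for the weights).** *On a ball in $\theta$-space, the holomorphic solutions of*
$$\partial_\emptyset f=f,\qquad \partial_A\partial_Bf=\partial_{A\cup B}f\quad\text{whenever }A\cup B\in\Delta\tag{2}$$
*are exactly the linear combinations of the $w_D$.*

*Proof.* Each $w_D$ is a solution, since $\partial_Aw_D=y^A(D)w_D$.

The solution space is closed under differentiation. On it, the operators $\partial_{\{e\}}$ are commuting idempotents, and $\partial_A=\prod_{e\in A}\partial_{\{e\}}$. Any solution $f$ is therefore the sum over $D$ of
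$$f_D=\prod_{e\in D}\partial_{\{e\}}\prod_{e\notin D}(1-\partial_{\{e\}})\,f .$$
We have $\partial_Af_D=y^A(D)f_D$ for all $A\in\Delta$, so $f_D/w_D$ is constant. ∎

**Lemma 4 (No shared factors).** *Regard linear combinations of the $w_D$ as polynomials in $\lambda$. If two nonzero combinations share an irreducible factor with more than one term, then they are proportional.*

*Proof.* We first show that
$$\text{for }D_1\ne D_2,\text{ the ratio }w_{D_1}/w_{D_2}\text{ determines the pair }(D_1,D_2).\tag{3}$$
The exponents of the $\lambda_{\{e\}}$ give $D_1\setminus D_2$ and $D_2\setminus D_1$. Fix $e\in D_1\mathbin\triangle D_2$. For $f\notin D_1\mathbin\triangle D_2$, the exponent of $\lambda_{\{e,f\}}$ is nonzero exactly when $f\in D_1\cap D_2$. This proves (3).

A nonzero combination $v$ has degree at most one in each variable. So if $v=gh$, the factors use disjoint variables and no terms cancel. Suppose $g$ had distinct monomials $g_1,g_2$ and $h$ had distinct monomials $h_1,h_2$. Then $(g_1h_1,g_2h_1)$ and $(g_1h_2,g_2h_2)$ would be different pairs of monomials of $v$ with the same ratio, contradicting (3). Hence $v$ has at most one irreducible factor with more than one term, counted with multiplicity.

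If $v$ and $\tilde v$ share such a factor, then $v=c\chi\tilde v$ for a constant $c$ and a Laurent monomial $\chi$. Since $\tilde v$ has at least two terms, $\chi$ is the ratio of two different pairs of weights. By (3), $\chi=1$. ∎

**Proposition 5 (Rigidity).** *Suppose that (1) holds, that $\Gamma_\lambda$ is injective on $\mathcal H^{(2)}$, and that $L\notin\Delta$. Then there is a bijection $\sigma:2^L\to2^{L'}$ such that*
$$R'(\sigma D)=R(D),\qquad w'_{\sigma D}(\lambda')=w_D(\lambda),\qquad \{Q\circ\sigma:Q\in\mathcal H'\}=\mathcal H .$$

*Proof.* We work in logarithmic coordinates. By Lemma 1, $V=V'$. The differential of $p$ at $\lambda$ is injective, so Lemma 1(ii) makes $p$ a local biholomorphism onto $V$ and gives $d=\dim V\le d'$.

On a small ball around the logarithms of $\lambda'$, define $\Psi=p^{-1}\circ p'$. By Lemma 1(ii) it is a submersion at the centre. Shrink the ball so that $\Gamma$ remains injective on $\mathcal H^{(2)}$ at every point $\Psi(\theta')$. Put
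$$H_{\theta'}=\sum_{A\in\Delta}\Psi_A(\theta')\,y^A\in\mathcal H,\qquad v_D(\theta')=\exp H_{\theta'}(D).$$
Thus $v_D=w_D\circ\Psi$. These functions are linearly independent, because the image of $\Psi$ has interior. They also satisfy
$$\sum_{D:\,R(D)=S}v_D=\sum_{D':\,R'(D')=S}w'_{D'}\qquad(S\subseteq R).\tag{4}$$

*Step 1: each $v_D$ is a combination of the $w'_{D'}$.* Write any one of the equations (2) for the primed model as $\mathcal Lf=0$. By the chain rule,
$$\mathcal Lv_D=Q_{\theta'}(D)\,v_D,$$
where $Q_{\theta'}$ is either $\partial'_\emptyset H-1$ or
$$(\partial'_AH)(\partial'_BH)+\partial'_A\partial'_BH-\partial'_{A\cup B}H .$$
All derivatives of $H$ lie in $\mathcal H$, so $Q_{\theta'}\in\mathcal H^{(2)}$.

The operator $\mathcal L$ annihilates the right side of (4). Hence $\Gamma Q_{\theta'}=0$ at the parameter $\Psi(\theta')$, and injectivity gives $Q_{\theta'}=0$. Each $v_D$ therefore solves the primed system, and Lemma 3 applies.

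*Step 2: each combination has one term.* Since $L\notin\Delta$, we have $\sum_{D\supseteq A}(-1)^{|D|}=0$ for every $A\in\Delta$. Consequently
$$\prod_{|D|\text{ even}}v_D=\prod_{|D|\text{ odd}}v_D .$$
This holds on an open set, so by Step 1 it is an identity of polynomials in the primed parameters.

An irreducible factor of $v_D$ with more than one term would divide some $v_{\tilde D}$ on the other side. By Lemma 4, $v_D$ and $v_{\tilde D}$ would be proportional, contradicting independence. Hence $v_D=c_Dw'_{\sigma D}$ for nonzero constants $c_D$ and an injective map $\sigma$.

*Step 3: compare terms.* Substituting into (4) shows that $c_D=1$, that $\sigma$ is onto, and that $R'(\sigma D)=R(D)$. Evaluating at the centre of the ball gives the equality of weights.

Finally, the logarithmic derivative of $v_D=w'_{\sigma D}$ gives $y^A\circ\sigma=\partial'_AH\in\mathcal H$ for every $A\in\Delta'$. Since $d'\ge d$, these functions span $\mathcal H$. ∎

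## 6. From Hidden States to Links

The bijection $\sigma$ matches failure sets. For models of order $k$, it must come from a matching of links.

**Lemma 6 (Relabelling).** *In Proposition 5, suppose that both models have order $k\le n-2$, and that $T$ has two nonempty link-disjoint paths. Then*
$$\sigma D=\sigma\emptyset\mathbin\triangle\pi(D),$$
*where $\pi:L\to L'$ is a bijection preserving path sets and $\sigma\emptyset$ consists of unprobed links.*

*Proof.* We have $|L'|=n\ge4$. The orthogonal projection onto $\mathcal H$ has entries $2^{-n}K(D\mathbin\triangle\tilde D)$, where
$$K(G)=\sum_{|A|\le k}(-1)^{|A\cap G|}.$$
The same holds for $\mathcal H'$. Since $\sigma$ matches the two spaces, it preserves these entries.

For $e\in G$, cancelling $A$ against $A\mathbin\triangle\{e\}$ leaves
$$K(G)=\sum_{A\subseteq L\setminus\{e\},\ |A|=k}(-1)^{|A\cap G|}.$$
This equals $\binom{n-1}{k}$ when $G=\{e\}$. When $1<|G|<n$ both signs occur, so it is smaller. Thus toggling one link in $D$ changes $\sigma D$ by a **step** that is either a singleton or all of $L'$.

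Over $\mathbb F_2$, the only nontrivial relation among these $n+1$ steps involves all of them, and $n+1\ge5$. The four steps around the image of a square of the cube sum to zero, so they occur in equal pairs. Consecutive steps differ because $\sigma$ is injective, so opposite steps are equal. Hence the step caused by toggling $e$ does not depend on $D$.

Choose a nonempty path $i$ that does not contain $e$. It is also nonempty in $T'$, because $\sigma$ preserves lost sets. Neither $\sigma\emptyset$ nor $\sigma\{e\}$ contains a link of this path, so the step for $e$ is not $L'$. Write it as $\{\pi(e)\}$.

The map $\pi$ is injective because $\sigma$ is. Finally, $R'(\sigma\emptyset)=\emptyset$, and so $R'(\pi e)=R'(\sigma\{e\})=R(e)$. ∎

### Conditioning on successful paths

**Definition (Window).** For $U\subseteq R$, the **window at $U$** is the network with paths $R\setminus U$ and links
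$$L_U=\{e:R(e)\cap U=\emptyset\}.$$
It carries the parameters $\lambda_A$ with $A\subseteq L_U$.

The polynomial map of the window is $(p_S)_{S\subseteq R\setminus U}$. Hence (1) passes to the windows at $U$ of the two models. The windows are again fully coupled, and each has no more parameters than its original model.

**Proposition 7 (Recovering a window).** *Assume (1), and suppose that the window of $T$ at $U$ has at least $8\log d$ nonempty link-disjoint paths. Then the two windows have the same topology and equally many parameters. If the models have orders $k$ and $k'$, then $k=k'$, and the weights of the windows are matched by a relabelling as in Lemma 6.*

*Proof.* Lemma 2 applies to the window. Also $2^{|L_U|}\ge d^8>d$, so $L_U\notin\Delta$. Proposition 5 gives a bijection $\sigma$ for the windows and shows that their parameter counts agree.

For $S\subseteq R\setminus U$,
$$\#\{D\subseteq L_U:R(D)\subseteq S\}=2^{\#\{e:\,R(e)\subseteq S\}}.$$
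The bijection $\sigma$ preserves the left side. So the exponent is the same in both networks, and Möbius inversion over $S$ gives the number of links with each path set.

For models of orders $k$ and $k'$, the parameter counts give
$$\binom{|L_U|}{\le k}=\binom{|L_U|}{\le k'}<2^{|L_U|},$$
so $k=k'$. Moreover $k\le\log d\le|L_U|/8$, so Lemma 6 applies. ∎

**Proof of Theorem 1.** Take $U=\emptyset$ in Proposition 7, and recall that the weights are $\tau$ times the probabilities.

For the last assertion, the rescaling before (1) still gives $p(\lambda)=p'(\lambda')$ with $\lambda$ generic. By Lemmas 1 and 2, the coordinates of $p(\lambda)$ generate a field of transcendence degree $d$. This field lies in $\mathbb Q(\lambda')$. If $d'\le d$, then $\lambda'$ must be generic. ∎

### Windows in trees

**Lemma 8 (Trees have good windows).** *In a multicast tree, every $U_0\subseteq R$ has a subset $U$ whose window has at least $|U_0|/2$ nonempty link-disjoint paths. Each receiver added to $U$ destroys at most one of these paths.*

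*Proof.* Consider the sets $R(e)\cap U_0$ of size at least two. The minimal ones are pairwise disjoint. Form $U$ by choosing one receiver from each, so that $|U|\le|U_0|/2$.

If a link lies on two paths of $U_0$, its path set contains one of these minimal sets. It therefore meets $U$, and the link is outside the window. Hence the paths in $U_0\setminus U$ are link-disjoint in the window. Each remains nonempty as long as its receiver is outside $U$, because it has a link of its own. ∎

**Proof of Theorem 2.** For (a), apply Lemma 8 with $U_0=R\setminus C$, followed by Proposition 7. In both networks, every link with path set $C$ belongs to the window.

For (b), take $U_0=R\setminus R(D)$, so that $D$ lies in the window. Path sets in a logical tree are distinct and nonempty. Hence $\sigma\emptyset=\emptyset$, and the relabelling is the identity on path sets. ∎

## 7. Identifiability Failure: The Blind Zone

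A link that misses $s$ receivers can be down in only $2^s$ loss patterns. A link just below it takes part in about $m^{k-1}$ interactions, which may be enough to imitate its effect on all those patterns. Theorem 3 says that this count gives the correct worst-case threshold.

### Above the threshold

**Proof of Theorem 3(a).** A logical tree has fewer than $2m$ links. Put
$$\bar d=\binom{2m}{\le k},\qquad s_0=\lceil16\log\bar d\rceil+4,$$
and assume $m\ge2s_0$. By Theorem 2, every link belonging to only one of the trees misses fewer than $s_0$ receivers. Let $C$ be a smallest such link, say $C\in T$, and put $s=|R\setminus C|$. It suffices to bound $s$.

*Step 1: make one model a submodel of the other.* The links of $T'$ absent from $T$ intersect pairwise, so they form a chain. If there are none, let $U=\emptyset$. Otherwise the smallest of them is not contained in $C$, by the choice of $C$. Choose a receiver $u$ in it outside $C$, and let $U=\{u\}$. In either case,
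$$C\in L_U,\qquad L'_U\subseteq L_U\setminus\{C\}.$$

From now on we work in the windows at $U$. They have the same variety $V$. By Lemma 1, its tangent space at $q=p'(\lambda')$ is $\Gamma'_{\lambda'}\mathcal H'$.

*Step 2: the extra link creates many tangent directions.* In the unprimed window, give the subsets of $L'_U$ their primed parameters. Set $\lambda_{\{C\}}=\varepsilon$, and set $\lambda_{\{C,j\}}=\xi_j$ for $j\in L'_U$. Set the remaining singleton parameters to 0 and all other parameters to 1. The image is
$$q+\varepsilon\sum_{D\subseteq L'_U}w'_D(\lambda')\Bigl(\prod_{j\in D}\xi_j\Bigr)\delta_{R(D)\cup C},$$
where $\delta_S$ denotes a coordinate vector.

For every $\xi$, this point lies in $V$ for all $\varepsilon$, so the sum is tangent to $V$ at $q$. Comparing coefficients in $\xi$ shows that each $\delta_{R(D)\cup C}$ is tangent. Letting $D$ range over sets of single-receiver links gives every $\delta_S$ with $C\subseteq S\subseteq R\setminus U$.

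Write $\delta_S=\Gamma'_{\lambda'}Q_S$ with $Q_S\in\mathcal H'$. This produces at least $2^{s-1}$ linearly independent functions $Q_S$.

*Step 3: few monomials occur in $Q_S$.* Suppose that $A\subseteq L'_U$ spares at least $s_0$ receivers of $R$. Then $U_0=R\setminus R(A)$ contains $U$. Since $s<s_0$, it also contains some $c\in C$.

Apply Lemma 8 to $T'$ and $U_0$, and add $U\cup\{c\}$ to the resulting subset. We obtain $W\subseteq U_0$ whose window has at least $s_0/2-2\ge8\log\bar d$ nonempty disjoint paths.

Because $c\in S$, the vector $\delta_S$ vanishes on all patterns of this window. By Lemma 2, $Q_S$ vanishes on all subsets of $L'_W$. As $A\subseteq L'_W$, the coefficient of $y^A$ in $Q_S$ is zero.

*Step 4: count the remaining monomials.* Let $A$ be a set of at most $k$ links of $T'$ sparing fewer than $s_0$ receivers. A largest link $g\in A$ has size at least $m/(2k)$. List the links of $T'$ containing it as
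$$g=g_0\subsetneq g_1\subsetneq\dots\subsetneq g_h.$$
A link of $A$ that meets a layer $g_j\setminus g_{j-1}$ lies inside that layer, since otherwise it would properly contain $g$. Each layer thus contains a spared receiver or another link of $A$. Hence $h\le s_0+k-2$.

Distinct links with the same $h$ are disjoint, so at most $2k$ of them have size at least $m/(2k)$. There are therefore at most $2k(s_0+k)$ choices for $g$. Steps 2 and 3 now give
$$2^{s-1}\le2k(s_0+k)\binom{2m}{\le k-1}.$$
Since $s_0=O_k(\log m)$, we conclude that $s\le(k-1)\log m+\log\log m+O_k(1)$. ∎

### Below the threshold

**Proof of Theorem 3(b).** Put $b=\lfloor\log(m/(k-1))\rfloor$ and $s=(k-1)b$. Take a binary tree on a set $B$ of $m-s$ receivers, with top link $g$.

Add receivers $1,\dots,s$, with links $\ell_1,\dots,\ell_s$ of their own. In $T$, add links $g_j$ with path sets $B\cup\{1,\dots,j\}$, for $1\le j\le s$. Obtain $T'$ by changing the path set of $g_1$ to $B\cup\{2\}$. Both trees are binary. The link $B\cup\{1\}$ is absent from $T'$ and misses $s-1=(k-1)\log m-O_k(1)$ receivers.

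Use the same link labels in both trees, and fix $\lambda_\emptyset=1$. We record two facts.

- If $S\not\supseteq B$, then $p_S=p'_S$, and this polynomial involves no $\lambda_A$ with $g\in A$.
- On the subspace $\Lambda$ where every $\lambda_{\{g_j\}}$ is zero, $p=p'$.

For large $m$, we can choose $k-1$ disjoint groups of $2^b-1$ links strictly below $g$. Split the coordinates of $\mathbb F_2^s$ into $k-1$ blocks of length $b$, one for each group. Assign to the links $e$ of each group the distinct nonzero vectors $c_e$ supported on its block.

Let $\mathcal A$ consist of the sets $\{g\}\cup Y$, where $Y$ is formed by taking at most one link from each group. These sets have size at most $k$. The sums $c(Y)=\sum_{e\in Y}c_e$ run through $\mathbb F_2^s$ exactly once.

We claim that
$$J=\det\bigl(\partial p_S/\partial\lambda_A\bigr)_{S\supseteq B,\ A\in\mathcal A}$$
is not identically zero on $\Lambda$. Within $\Lambda$, set $\lambda_{\{e\}}=\varepsilon$ for every link strictly below $g$. Set $\lambda_{\{\ell_i,e\}}=(-1)^{(c_e)_i}$ for $e$ in the groups, and set the other free parameters to 1.

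If $x\in\mathbb F_2^s$ is the indicator of $S\setminus B$, the entry in row $S$ and column $\{g\}\cup Y$ is
$$\varepsilon^{|Y|}\bigl((-1)^{c(Y)\cdot x}+O(\varepsilon)\bigr).$$
After rescaling the columns, the matrix tends to a Hadamard matrix. This proves the claim.

Choose $\lambda^*\in\Lambda$ with all its other coordinates positive and with $J(\lambda^*)\ne0$. Let $\Phi$ be the map that replaces the coordinates $(\lambda_A)_{A\in\mathcal A}$ by $(p_S(\lambda))_{S\supseteq B}$ and keeps the rest. Define $\Phi'$ in the same way from $p'$.

By the second fact, $\Phi$ and $\Phi'$ agree at $\lambda^*$, and both have Jacobian determinant $\pm J(\lambda^*)$ there. So $\Theta=\Phi'^{-1}\circ\Phi$ is a local diffeomorphism that fixes $\lambda^*$ and changes only the coordinates in $\mathcal A$.

By construction and the first fact, $p'\circ\Theta=p$. Positive parameter vectors close to $\lambda^*$ are sent to positive vectors. They form the required open set. ∎

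## 8. Summary for Infinite Data

**What is gained.**

- No two links are assumed independent, either marginally or conditionally.
- Under the hypotheses of Theorem 1, the topology of a general network is determined, including links in series and unprobed links.
- Among models of unknown order $k$, the same hypotheses determine the loss rates and all correlations of the probed links.
- On logical trees with fixed order, the worst-case size of the blind zone is known to first order.

**Limitations.**

- The exceptional null set is not described explicitly.
- Independent links lie in that null set, since their pair parameters all equal 1. The new class therefore complements the classes of [1, 4, 5] and does not contain them.
- The constants 8 and 16 have not been optimized.

## 9. Finite Data

Fix a finite list of candidate structures $(T',\Delta')$ that includes the true one. Let $\hat f_N$ be the empirical law of the lost set after $N$ probes. Use the following rule.

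1. Keep each candidate whose set of laws $f'_R$ is within distance $N^{-1/4}$ of $\hat f_N$.
2. Return a kept candidate for which $\dim V'$ is smallest.

Both steps are computable by real quantifier elimination.

**Proposition 9 (Consistency).** *Suppose that the true FC model is generic and that $\|\hat f_N-f_R\|=o(N^{-1/4})$ almost surely, as holds for independent probes. Then, almost surely, the following hold for all large $N$.*

- *Under the path hypothesis of Theorem 1, the returned topology is correct.*
- *On a multicast tree, it is correct for every path set covered by Theorem 2(a).*

*Proof.* For large $N$, a candidate is kept exactly when $f_R$ lies in the closure of its set of laws. In particular, the true candidate is kept.

For any kept candidate, the closed cone $V'$ contains the point $p(\lambda)=\tau f_R$, where $\lambda$ is generic. Lemma 1(i) gives $V\subseteq V'$. Both varieties are irreducible, so a kept candidate of least dimension has $V'=V$.

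Lemma 1(iii) then gives (1), from which Theorems 1(a) and 2(a) were proved. ∎

We do not bound the number of probes needed, and the rule is not efficient. It remains open whether polynomially many probes and polynomial time suffice under quantitative assumptions on the interactions.
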